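\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Reg}{Regret}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Group Regret Bound for Multi-Agent Reinforcement Learning with Limited-Range Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Connected Autonomous Vehicles (CAVs) can learn their common dynamics faster by passing samples to nearby vehicles. Wen \textit{et al.} quantify this gain by a group regret bound that depends on the clique covering number of the communication graph. Their derivation rests on eight quoted lemmas, one of which is an approximation of the sample counts. In this paper, we give a short, self-contained proof of the same inequality, with the same constants and simultaneously for all horizons. In particular, one Bellman inequality covers every episode, whether or not its confidence set is correct, and one greedy count covers all agents. The count also improves the clique covering number to the independence number. Like the original proof, ours uses links that persist across episodes. Finally, we show that some such condition is necessary: if the cliques may change arbitrarily, the bound is false.
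\end{abstract}

\begin{IEEEkeywords}
Multi-agent model-based reinforcement learning, group regret, limited-range communications, independence number.
\end{IEEEkeywords}

\section{Introduction}
Model-Based Reinforcement Learning (MBRL) is attractive for Connected Autonomous Vehicles (CAVs) because a transition observed by one vehicle can improve the model of another. Wen \textit{et al.} \cite{wen} exploit this in their algorithm \texttt{MA-PETS}. For the analysis, they represent it by a tabular algorithm in which $I$ agents run \texttt{UCRL2} \cite{ucrl2} on samples pooled within a communication range $d$. For a Markov Decision Process (MDP) with $S$ states, $A$ actions and diameter $D$, their Theorem 1 bounds the $T$-step group regret by an explicit expression with main term $\tilde{O}(DS\sqrt{\bar\chi IAT})$, where $\bar\chi$ is a clique covering number.

Their proof imports the \texttt{UCRL2} analysis piece by piece. It separates episodes with correct and failing confidence sets, appeals to the gain of an optimistic MDP, bounds two martingales, and sums the confidence radii over episodes, state-action pairs and cliques in turn. We show that most of this can be avoided. Our contributions are the following.

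\begin{itemize}
\item We derive optimism and the span bound together from one Bellman inequality. It holds in every episode, at a price proportional to the distance by which the confidence set misses. Thus, there is no case of failing episodes, and the optimistic gain never appears.

\item We count the steps that are taken with at most $m$ samples at hand. This one count replaces the summation lemma of \texttt{UCRL2}, the subsequent Jensen and Cauchy--Schwarz steps, and the approximation by uniformly random exploration in \cite[Lemma 7]{wen}. It needs no synchronization and gives the independence number $\alpha\le\bar\chi$. Beyond elementary martingale facts, the proof uses only the Azuma--Hoeffding inequality.

\item We clarify what $\bar\chi$ can mean for time-varying graphs. In \cite{wen}, it is defined as the largest covering number of the individual episodes, but the proof sums over a single cover of that size for all episodes. We prove the bound for such a cover, and also for changing covers under the sample counts postulated in \cite{wen}. A two-state example shows that with neither condition the bound fails, whatever its constants.
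\end{itemize}

\begin{table}[t]
\caption{Main Notation.}
\label{tb:notation}
\centering
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$I,S,A,D$ & Numbers of agents, states, actions; diameter\\
$\tau$ & First step of an agent's current episode\\
$N(s,a)$ & The agent's own visits before that episode\\
$M(s,a)$ & Own and received samples before that episode\\
$b_\tau(n)$ & Confidence radius with $n$ samples\\
$\xi$ & Excess estimation error of an episode\\
$\cG_{d,k}$, $\cG_d$ & Graph of episode $k$; graph of persistent links\\
$\alpha$, $\bar\chi$ & Independence and clique covering numbers\\
\bottomrule
\end{tabular}
\end{table}

After reviewing earlier work in Section \ref{sec:related}, we describe the model in Section \ref{sec:model} and the algorithm in Section \ref{sec:alg}. Section \ref{sec:bound} contains the whole proof. Section \ref{sec:counter} gives the counterexample, and Section \ref{sec:conclusion} closes the paper. Table \ref{tb:notation} lists the notation.

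\section{Related Works}
\label{sec:related}
\subsection{Regret Bounds for a Single Agent}
Jaksch \textit{et al.} \cite{ucrl2} introduce \texttt{UCRL2} and Extended Value Iteration (EVI), and prove the bound $\tilde{O}(DS\sqrt{AT})$. We keep their telescoping of the value function and their doubling count of episodes, as well as the $\ell_1$ deviation bound of Weissman \textit{et al.} \cite{weissman}, and reprove each in a few lines. Bartlett and Tewari \cite{regal} bound the span of the bias through the Bellman equation and hitting times, and Lemma \ref{lem:step} is a perturbed form of their argument. Charging for the size of a confidence failure, in place of excluding it, is an idea from the analysis of the bandit algorithm \texttt{MOSS} \cite{moss}, \cite[Ch.~9]{ls}.

\subsection{Regret Bounds with Shared Samples}
Besides \cite{wen}, the closest results are those of Agarwal \textit{et al.} \cite{agarwal} and of Tuynman and Ortner \cite{tuynman}. Both pool the samples of all agents and follow the \texttt{UCRL2} decomposition. Lidard \textit{et al.} \cite{lidard} obtain a clique-cover bound for episodic Q-learning on a fixed graph. In cooperative bandits, counting a clique's pulls up to a threshold is a standard device (see, e.g., \cite{madhushani}), and the independence number appears in \cite{delay}. Lemma \ref{lem:count} is closest to the layering argument of Lykouris \textit{et al.} \cite{layering} for feedback graphs, with agents in the role of arms. Our counterexample borrows the subset pattern of the coded caching scheme of Maddah-Ali and Niesen \cite{caching}.

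\section{Preliminaries and System Model}
\label{sec:model}
\subsection{Preliminaries}
The agents $i\in[I]$ act in parallel copies of a finite MDP with an unknown common kernel $\cP$. Its diameter is $D$, so any state can be reached from any other in expected time at most $D$. The rewards of agent $i$ lie in $[0,1]$ and have known means $\bar r^{(i)}(s,a)$. If $\rho^{*(i)}$ is its optimal average reward, the group regret is
\begin{equation}
\Reg_G(T)=\sum_{i=1}^I\sum_{t=1}^T\big(\rho^{*(i)}-r_t^{(i)}\big).
\end{equation}

Write $\spn(h)=\max h-\min h$. For distributions $p,q$, centering $h$ gives
\begin{equation}
\label{eq:holder}
|(p-q)\cdot h|\le\tfrac12\|p-q\|_1\spn(h).
\end{equation}
We use the Azuma--Hoeffding inequality in the following form \cite[Lemma A.7]{cbl}. If $X_1,\dots,X_n$ are martingale differences, and each lies in an interval of length $c$ determined by the past, then for $y>0$,
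\begin{equation}
\label{eq:azuma}
\Pr\{X_1+\dots+X_n>y\}\le e^{-2y^2/(nc^2)}.
\end{equation}

\subsection{System Model}
Each agent works in episodes. In \cite{wen}, the transitions of episode $k$ go to the neighbors in a graph $\cG_{d,k}$ when that episode ends. If an agent finishes early, its further visits are ignored until the others finish, and they do not count toward its $T$ steps. Accordingly, $t$ denotes an agent's own step count, and an episode may start in any state.

We arrange the steps of all agents in one sequence, ordering simultaneous steps by agent. The only property of the exchange that we need is the following.

\begin{assumption}
\label{as:exchange}
Each transition has a set of recipients, which includes the acting agent $i$. Given the past, the agent, its pair $(s,a)$ and the recipients, the reward has mean $\bar r^{(i)}(s,a)$ and the next state has law $\cP(\cdot\mid s,a)$. An agent starting an episode holds all earlier transitions of which it is a recipient.
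\end{assumption}

Thus, samples are not selected by their outcomes. This is implicit in \cite[Lemma 3]{wen}, where the confidence guarantee for independent samples is applied to pooled ones.

For a horizon $T$, let $\cG_d$ join two agents if each is a recipient of the first $T$ transitions of the other. If $\mathbf{C}_d$ is a clique cover of every $\cG_{d,k}$, as in the proof of \cite[Theorem 1]{wen}, then it is a clique cover of $\cG_d$. An independent set meets a clique at most once, so
\begin{equation}
\label{eq:alpha}
\alpha(\cG_d)\le\bar\chi(\cG_d)\le|\mathbf{C}_d|.
\end{equation}

\section{The Optimistic Algorithm}
\label{sec:alg}
We recall the algorithm analyzed in \cite[Sec.~V]{wen}, omitting the agent's index. Fix $\delta\in(0,1)$ and consider an episode starting at step $\tau$. Let $N(s,a)$ count the agent's own earlier visits, and let $M(s,a)\ge N(s,a)$ count all the samples it holds. Their empirical law is $\hat\cP(\cdot\mid s,a)$, which is arbitrary if $M(s,a)=0$. Put
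\begin{equation}
\label{eq:radius}
b_\tau(n)=\sqrt{\frac{14S\log(2A\tau/\delta)}{\max\{1,n\}}}.
\end{equation}
A distribution $q$ is \emph{plausible} at $(s,a)$ if $\|q-\hat\cP(\cdot\mid s,a)\|_1\le b_\tau(M(s,a))$. EVI iterates
\begin{equation}
(Lh)(s)=\max_{a}\ \max_{q\text{ plausible at }(s,a)}\{\bar r(s,a)+q\cdot h\}
\end{equation}
from the zero vector and stops at an iterate $h$ with
\begin{equation}
\label{eq:stop}
\spn(Lh-h)\le\tau^{-1/2}.
\end{equation}
It does stop \cite[Theorem 7]{ucrl2}, so the algorithm is well defined. Let $\pi(s)$ and $q_s$ attain the maximum in $(Lh)(s)$, with ties broken arbitrarily.

The agent follows $\pi$ until some pair has been played $\max\{1,N(s,a)\}$ times in the episode. We call that last step \emph{closing} and the others \emph{inner}. The type of a step is known before its outcome. Moreover, an episode has at most $N(s,a)$ inner steps at $(s,a)$, so $M(s,a)\ge1$ at every inner step.

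\section{Regret Bound of the Optimistic Algorithm}
\label{sec:bound}
We take $S,A\ge2$.\footnote{If $S=1$ or $A=1$, the policy does not depend on $\hat\cP$, so the analysis may set $\hat\cP=\cP$. Then $\xi=0$, Lemma \ref{lem:excess} is trivial, the $7$ in \eqref{eq:sharper} becomes $1$, and Theorem \ref{thm:main} follows in the same way.} Define the \emph{excess} of an episode as the least $\xi\ge0$ such that, for all $(s,a)$,
\begin{equation}
\label{eq:excess}
\|\hat\cP(\cdot\mid s,a)-\cP(\cdot\mid s,a)\|_1\le\frac{b_\tau(M(s,a))}{\sqrt2}+\xi.
\end{equation}

\subsection{Results for a Single Agent}
\begin{lemma}[Regret of One Step]
\label{lem:step}
Every episode has a vector $w$, determined at its start, such that $\spn(w)\le D$ and, for all $s$,
\begin{equation}
\label{eq:step}
\rho^*-\bar r(s,\pi(s))\le\tau^{-1/2}+D\xi+q_s\cdot w-w(s).
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\max(Lh-h)$ and $\kappa=\xi\spn(h)/2$. The operator $L$ is monotone and commutes with adding constants. Hence, $L0\le1$ gives $L^{j+1}0\le L^j0+1$ for all $j$, and $g\le1$. By \eqref{eq:excess}, each $\cP(\cdot\mid s,a)$ is within $\xi$ of a plausible distribution. So \eqref{eq:holder} yields, for all $(s,a)$,
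\begin{equation}
\label{eq:bellman}
\bar r(s,a)+\cP(\cdot\mid s,a)\cdot h-h(s)\le g+\kappa.
\end{equation}
Averaging \eqref{eq:bellman} along an optimal policy gives $\rho^*\le g+\kappa$. Since $\bar r\ge0$, \eqref{eq:bellman} also says that $h$ rises by at most $1+\kappa$ per step in expectation, under any policy. Travel from a minimizer of $h$ to a maximizer in expected time at most $D$. Optional stopping gives $\spn(h)\le(1+\kappa)D$, and we set $w=h/(1+\kappa)$.

Let $y=\rho^*-\bar r(s,\pi(s))\le1$. By \eqref{eq:stop}, $g\le\tau^{-1/2}+\bar r(s,\pi(s))+q_s\cdot h-h(s)$. Therefore,
\[
(1+\kappa)y\le y+\kappa\le2\kappa+\tau^{-1/2}+q_s\cdot h-h(s).
\]
Divide by $1+\kappa$ and use $2\kappa/(1+\kappa)=\xi\spn(w)\le D\xi$.
\end{proof}

\begin{lemma}[Doubling]
\label{lem:doubling}
The episode containing step $t$ has $\tau\ge t/2$. The first $T$ steps meet at most $1+SA\log_2(1+\frac{2T}{SA})$ episodes.
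\end{lemma}

\begin{proof}
An episode has at most $\sum_{s,a}N(s,a)=\tau-1$ inner steps, which gives the first claim. A pair that closes $j\ge1$ episodes has been visited at least $2^{j-1}$ times. So a pair visited $n$ times closes at most $\log_2(1+2n)$ episodes. Sum over the pairs using concavity, and add one unfinished episode.
\end{proof}

\begin{lemma}[Total Excess]
\label{lem:excess}
Let $\xi_t$ be the excess of the episode containing step $t$. Then $\E\sum_{t\ge1}\xi_t\le2\delta$.
\end{lemma}

\begin{proof}
List, in order, the next states of the transitions from $(s,a)$ of which the agent is a recipient. If the list is finite, extend it by independent draws. By Assumption \ref{as:exchange}, its entries are i.i.d.\ with law $\cP(\cdot\mid s,a)$. Let $e_n(s,a)$ be the $\ell_1$ error of the empirical law of the first $n$ entries. This is twice the largest overestimate of the probability of a set of states, so \eqref{eq:azuma} gives $\Pr\{e_n>z\}\le2^Se^{-nz^2/2}$. Hence, for $y\ge0$,
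\[
\Pr\Big\{e_n-\frac{b_\tau(n)}{\sqrt2}>y\Big\}\le2^S\Big(\frac{\delta}{2A\tau}\Big)^{7S/2}e^{-ny^2/2}.
\]
For each integer $\tau\ge1$, let $Z_\tau$ be the supremum of $(e_n(s,a)-b_\tau(n)/\sqrt2)_+$ over all pairs and all $n\ge1$. Bound $Z_\tau^4$ by the sum of the fourth powers. Since $\int_0^\infty4y^3e^{-ny^2/2}\,dy=8/n^2$,
\[
\E Z_\tau^4\le SA\,2^S\Big(\frac{\delta}{2A\tau}\Big)^{7S/2}\sum_{n\ge1}\frac8{n^2}\le\frac1{64}\Big(\frac\delta\tau\Big)^7,
\]
where the worst case is $S=A=2$. Thus, $\E Z_\tau\le\delta\tau^{-7/4}/\sqrt8$.

Pairs without samples cause no excess, as $b_\tau(0)/\sqrt2>2$. Also, $Z_\tau$ is nonincreasing in $\tau$. So Lemma \ref{lem:doubling} gives $\xi_t\le Z_{\lceil t/2\rceil}$. Since $\sum_\tau\tau^{-7/4}\le7/3$, we obtain $\E\sum_t\xi_t\le2\sum_\tau\E Z_\tau\le2\delta$.
\end{proof}

The sum over $n$ converges, so it does not matter how many samples the neighbors supply. This is why the radius \eqref{eq:radius} needs no $I$ in its logarithm.

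\subsection{Analysis of the Group Regret}
Let $W$ be the sum of $M(s,a)^{-1/2}$ over the inner steps $t\le T$ of all agents. Here, $(s,a)$ is the pair played, and $M$ belongs to the acting agent's current episode.

\begin{lemma}[Counting]
\label{lem:count}
On every run, $W\le2\sqrt{2\alpha(\cG_d)SAIT}$.
\end{lemma}

\begin{proof}
Write $\alpha=\alpha(\cG_d)$. Fix $(s,a)$ and $m$, and call an inner step $t\le T$ at $(s,a)$ \emph{poor} if $M(s,a)\le m$. For each agent $i$ with a poor step, mark its last episode containing one, and let $n_i$ be its count $N(s,a)$ in that episode. Then $i$ has at most $2n_i$ poor steps.

Among these agents, pick one whose marked episode starts last. At that moment, it holds the first $n_j$ samples of $(s,a)$ from each such agent $j$ equal or adjacent to it. These $n_j$ therefore sum to at most $m$. Remove the picked agent and its neighbors, and repeat. The picked agents form an independent set, so $\sum_in_i\le\alpha m$.

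Over all pairs, at most $2\alpha SAm$ inner steps thus have $M\le m$. So the $j$-th smallest value of $M$ is at least $j/(2\alpha SA)$, and
\[
W\le\sqrt{2\alpha SA}\sum_{j=1}^{IT}j^{-1/2}\le2\sqrt{2\alpha SAIT}.\qedhere
\]
\end{proof}

\begin{theorem}[Group Regret with Limited-Range Communications]
\label{thm:main}
Let $C_1=5/8$ and $C_2=14$. Under Assumption \ref{as:exchange} and for any initial state distribution, with probability at least $1-\delta$, all $T\ge1$ satisfy
\begin{align}
\label{eq:main}
&\Reg_G(T)\le\sqrt{C_1IT\log(8IT/\delta)}\nonumber\\
&\quad+I\sqrt T\big[1+(1+\sqrt2)\sqrt{SA}\big]\nonumber\\
&\quad+D\sqrt{4C_1IT\log(8IT/\delta)}+DSAI\log_2^+\frac{8T}{SA}\nonumber\\
&\quad+(1+\sqrt2)DS\sqrt{C_2\,\alpha(\cG_d)IAT\log(2AT/\delta)}.
\end{align}
In particular, \eqref{eq:main} holds with $\bar\chi(\cG_d)$ in place of $\alpha(\cG_d)$.
\end{theorem}

With $\bar\chi(\cG_d)$, this is the inequality of \cite[Theorem 1]{wen}. The positive part $\log_2^+$ matters only for $T<SA/8$. It is needed there, since otherwise the right side is below $-IT$ for large $SA$ and $I$.

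\begin{proof}
Apply Lemma \ref{lem:step} at every step. Let $(s,a)$ be the pair played, $r$ the reward and $s'$ the next state, and put $p=\cP(\cdot\mid s,a)$. At an inner step, write
\begin{align*}
q_s\cdot w-w(s)={}&(q_s-p)\cdot w+[p\cdot w-w(s')]\\
&+[w(s')-w(s)].
\end{align*}
Since $q_s$ is plausible, \eqref{eq:holder} and \eqref{eq:excess} bound the first term by $\frac D2[(1+\frac1{\sqrt2})b_\tau(M(s,a))+\xi]$. Over an episode, the last brackets and the closing term $q_s\cdot w-w(s)$ telescope to at most $\spn(w)\le D$. This also holds if the episode is cut off at $T$. Set
\[
X=\bar r(s,a)-r+\mathbf{1}\{\text{inner}\}\,[p\cdot w-w(s')].
\]
Lemma \ref{lem:doubling} bounds the number of episodes and gives $\sum_{t\le T}\tau^{-1/2}\le2\sqrt{2T}$ for each agent. Hence, on every run,
\begin{align}
\label{eq:pathwise}
\Reg_G(T)\le{}&\sum_{i,\,t\le T}X_t^{(i)}+\frac{3D}2\sum_{i,\,t\le T}\xi_t^{(i)}+2I\sqrt{2T}\nonumber\\
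&+DI\Big[1+SA\log_2\Big(1+\frac{2T}{SA}\Big)\Big]\nonumber\\
&+\frac{1+\sqrt2}{2\sqrt2}DW\sqrt{C_2S\log(2AT/\delta)}.
\end{align}

In the order of the steps, the $X_t^{(i)}$ are martingale differences with ranges of length at most $1+D$. By \eqref{eq:azuma}, the first sum exceeds $(1+D)\sqrt{C_1IT\log(8IT/\delta)}$ with probability at most $(\delta/(8IT))^{5/4}$. Over all $T$, these probabilities add up to at most $5\cdot8^{-5/4}\delta<\delta/2$. By Lemma \ref{lem:excess} and Markov's inequality, $\sum_i\sum_{t\ge1}\xi_t^{(i)}\le4I$ with probability at least $1-\delta/2$. Inserting Lemma \ref{lem:count}, we obtain, with probability at least $1-\delta$ and for all $T$,
\begin{align}
\label{eq:sharper}
&\Reg_G(T)\le(1+D)\sqrt{C_1IT\log(8IT/\delta)}\nonumber\\
&\quad+2I\sqrt{2T}+DI\Big[7+SA\log_2\Big(1+\frac{2T}{SA}\Big)\Big]\nonumber\\
&\quad+(1+\sqrt2)DS\sqrt{C_2\,\alpha(\cG_d)IAT\log(2AT/\delta)}.
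\end{align}

If $T\ge5SA$, then $1+\frac{2T}{SA}\le\frac{2.2T}{SA}$. As $7\le SA\log_2(8/2.2)$, \eqref{eq:sharper} then implies \eqref{eq:main} term by term. If $T<5SA$, the regret is at most $IT\le\sqrt5\,I\sqrt{SAT}$, which is below the second term of \eqref{eq:main}. The last claim follows from \eqref{eq:alpha}.
\end{proof}

\begin{remark}[Changing Covers]
\label{rem:uniform}
The graph enters the proof only through $W$. In \cite[Lemma 7]{wen}, it is postulated that a clique $\cC$ of episode $k$ holds $|\cC|Hk/(SA)$ samples of every pair, where $Hk$ stands for the time at the end of that episode. This postulate can take the place of persistent links. Indeed, suppose only that at each $t$ the agents are partitioned into at most $\bar\chi=\max_k\bar\chi(\cG_{d,k})$ cliques, and that inner steps in $\cC$ have $M\ge|\cC|t/(2SA)$. By Cauchy--Schwarz,
\[
W\le\sum_{t\le T}\sum_{\cC}\sqrt{2SA|\cC|/t}\le2\sqrt{2\bar\chi SAIT}.
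\]
So \eqref{eq:main} holds with this $\bar\chi$, however the cliques change.
\end{remark}

\section{A Counterexample with Changing Cliques}
\label{sec:counter}
This section is not needed for Theorem \ref{thm:main}. It shows that $\max_k\bar\chi(\cG_{d,k})$ alone does not control the regret. The idea is to regroup the agents so that each hears only about actions that it never plays.

\begin{proposition}
\label{prop:counter}
Fix $\delta$, and replace $\alpha(\cG_d)$ by $\max_k\bar\chi(\cG_{d,k})$ in \eqref{eq:main}. For any constants $C_1,C_2$, the resulting bound fails with probability one for some MDP, number of agents, horizon, tie-breaking rule and deterministic sequence of connected graphs. In this example, $S=2$, $D=1$, every $\bar\chi(\cG_{d,k})$ equals $2$, and all agents finish each episode at the same step.
\end{proposition}

\begin{proof}
\emph{The MDP.} There are $2\ell\ge4$ workers, starting in state $0$, and one hub, starting in state $1$. Each $(\ell-1)$-subset $U$ of the workers is an action. It keeps the state, and pays $1-\Delta$ in state $0$ and $1$ in state $1$. One further action switches the state and pays $0$. Hence, $D=\rho^*=1$. With $B=\binom{2\ell-1}{\ell-1}$, we have $A=\binom{2\ell}{\ell-1}+1\le2B$. Take
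\[
\Delta=\sqrt{A\log(2AT/\delta)/T},
\]
with $T$ so large that $\Delta<1$.

\emph{The maximizing actions.} Let $\tau\le T$. Suppose that $U$ has $n\le\tau/B$ samples in state $0$, and that no subset action has fewer. Its largest plausible probability of reaching state $1$ is $p=\min\{1,b_\tau(n)/2\}$. If $n=0$, then $p=1$. Otherwise,
\[
\frac{b_\tau(n)^2}4\ge\frac{7B\log(2A\tau/\delta)}{\tau}\ge\frac{7B\log(2AT/\delta)}{T}>\Delta^2.
\]
In both cases, $p>\Delta$. The EVI iterates have the form $h_j(1)=j$ and $h_j(0)=j-z_j$, with $z_j\ge0$ and $z_0=0$. In state $0$, the value of $U$ is $j+1-\Delta-(1-p)z_j$, and no subset action has a larger one. Thus, $z_{j+1}\le\Delta+(1-p)z_j$, so $z_j\le\Delta/p$. The value of $U$ is then at least $j+1-\Delta/p>j$, whereas switching is worth at most $j$. Hence, $U$ is a maximizer in state $0$. In state $1$, every subset action is a maximizer.

\emph{The schedule.} A sweep consists of $B$ episodes, one for each partition of the workers into two halves. In the graph of that episode, each half forms a clique with the hub, and there are no other edges. Worker $i$ in half $Y$ plays $Y\setminus\{i\}$, and the hub copies worker $1$. During a sweep, $i$ plays each $U\not\ni i$ in exactly one episode. Its neighbors in state $0$ play only sets containing $i$, and each such set occurs in at least one episode.

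We check by induction that the algorithm can follow this schedule. At the start of successive sweeps, with $n=0,1,2,4,\dots$, worker $i$ holds exactly $n$ samples of $(0,U)$ for each $U\not\ni i$, all its own. It holds at least $n$ for each $U\ni i$. So each scheduled action has the fewest samples when its turn comes, and $\tau>Bn$. Ties can therefore be broken in its favor. Every agent's episode then lasts $\max\{1,n\}$ steps, which restores the counts claimed for the next sweep.

\emph{The regret.} The workers stay in state $0$ through step $T$, so $\Reg_G(T)=2\ell\sqrt{AT\log(2AT/\delta)}$. Divide the proposed bound by $\sqrt{AT\log(2AT/\delta)}$. As $T\to\infty$ with $\ell$ fixed, the ratio tends to
\[
3\sqrt{C_1I/A}+2(1+\sqrt2)\sqrt{2C_2I},\qquad I=2\ell+1.
\]
This is less than $2\ell$ for large $\ell$. Fix such an $\ell$ and take $T$ large.
\end{proof}

\section{Conclusion and Discussion}
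\label{sec:conclusion}
We have reduced the group regret bound of \cite{wen} to the single inequality \eqref{eq:pathwise}, which holds on every run. Its terms are controlled by one martingale bound, one moment estimate and one greedy count. The proof keeps the original constants, allows unsynchronized episodes, and replaces the clique covering number by the independence number. We have also shown that small covers in the individual episodes do not suffice on their own.

Two questions are left open. The first is which parameter of a time-varying graph governs the regret when few links persist. The second concerns the neural ensembles and model predictive control used by \texttt{MA-PETS} in practice, since our bound, like that of \cite{wen}, is proved for the tabular optimistic algorithm.

\end{document}
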